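# Solution of linear ill-posed problems using dictionaries and penalties that do not depend on the operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionaries and penalties are usually chosen to suit the signal, with no regard to the operator. We determine the cost of this practice in a general linear inverse problem with $n$ observations, Gaussian noise and quadratic loss. The signal consists of an arbitrary intercept and a component in a compact symmetric convex set.

For every such class and every operator, least squares over the class enlarged $n^{1/3}$ times has root mean squared error at most $7n^{1/3}$ times the minimax error. For the $\ell_1$-ball, the order $n^{1/3}$ cannot be improved by any fixed convex penalty, or by a lasso whose atoms and weights are drawn independently of the operator. In exponentially high dimension, with the intercept unpenalized, it is not improved even by an oracle that chooses among $\exp(n^{1/3})$ convex penalties.

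Finally, we consider infinite-dimensional classes and arbitrary operator-independent penalties or priors that leave the intercept free. The error can be bounded in terms of the minimax error, uniformly in $n$ and in the operator, if and only if the convex set is equivalent to a Hilbert–Schmidt ellipsoid. For ellipsoids, we find the best such bound up to absolute constants and show that Tikhonov regularization attains it.

**AMS Subject Classification:** Primary: 62G05. Secondary: 62C20, 65J20, 46C15.

## 1 Introduction

We study recovery of an unknown element $f$ of a Hilbert space from the observations
$$y=Qf+\eta . \tag{1.1}$$
Here $Q$ is a known linear operator with values in $\mathbb R^n$ and $\eta$ is a standard normal vector. A known noise level is absorbed into $Q$. The singular values of $Q$ are unrestricted, so the problem may be arbitrarily ill-posed.

The singular value decomposition and the wavelet–vaguelette decomposition [5] expand $f$ in a system matched to $Q$. Variational methods divide the work differently. The operator enters through the residual sum of squares, while knowledge about $f$ enters through a penalty, such as a Sobolev norm, the total variation, or the $\ell_1$-norm of the coefficients in an overcomplete dictionary. The same penalty is then used for many operators.

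Optimality of such methods has been proved under conditions that tie the penalty to the operator. Examples are link conditions for quadratic penalties [15] and their analogues for Besov and $\ell_1$ penalties [17, 21]. For overcomplete dictionaries one assumes compatibility conditions [16]. Gupta and Pensky [7] proposed to avoid checking the latter by drawing the dictionary at random, independently of $Q$. Their estimator still uses $Q$ to weight the atoms and to transform the data.

This raises a basic question. Can a dictionary or a penalty, designed or drawn without looking at the operator, be nearly optimal for all operators? If not, how much must be lost?

The closest results that we know are the following.

- In the Bayesian problem, the best quadratic penalty does not depend on the operator [1].
- Over an ellipsoid, one Tikhonov estimator is minimax among linear estimators of all linear functionals [14]. For quadratic loss, nearly minimax linear estimators can be computed from $Q$ [9].
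- In regression, least squares over a convex set can be far from minimax [4, 22], and the fault lies with its bias [13].
- Limits of convex penalties for particular random designs are given in [3, 20].
- Bickel and Ritov [2] studied when one estimator can be good both globally and for many functionals. The consequences for Bayesian procedures are discussed in [18]. The same conflict motivates debiasing of the lasso [23], and our lower bounds exploit it.

To our knowledge, the worst-case loss over operators has not been determined. We show that its exact order for convex penalties is $n^{1/3}$. We also describe all classes for which there is a guarantee that does not depend on $n$.

Section 2 defines the estimators. Section 3 states the results, and Section 4 applies them to standard classes. Section 5 discusses their scope. All proofs are in Section 6.

## 2 Construction of the estimators and a measure of their precision

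We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $B_1^p$, $B_2^p$ for the unit balls of $\ell_1^p$, $\ell_2^p$. The Gaussian width of a set $\mathcal T\subset\mathbb R^p$ is $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, where $g$ is standard normal. The letters $c$ and $C$ denote positive absolute constants. All procedures are assumed measurable.

Let $K$ be a compact, convex, origin-symmetric subset of a real separable Hilbert space $\mathcal H_0$. The signal is
$$f=(u,v)\in\mathcal F=\mathbb R\times K,\qquad \|f\|^2=u^2+\|v\|^2 .$$
We call $u$ the intercept. For a class of functions defined by a smoothness seminorm, it is the mean value of the function. We only consider bounded operators with $Q(1,0)\ne0$, since otherwise $u$ cannot be estimated. Put
$$\Delta(\hat f,Q)=\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|^2\big)^{1/2},\qquad \Delta^*(Q)=\inf_{\hat f}\Delta(\hat f,Q).$$
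The infimum is over all estimators, which may depend on $Q$ in any way.

A *convex penalty* is a proper lower semicontinuous convex function $R$ on $\mathbb R\times\mathcal H_0$. It defines the estimator
$$\hat f_R=\arg\min_f\Big\{\tfrac12\|y-Qf\|^2+R(f)\Big\}. \tag{2.1}$$
Among several minimizers we take the one with the smallest $\|v\|$. If there is no minimizer, the error is counted as infinite. A random penalty is independent of $\eta$, its distribution does not depend on $Q$, and $\Delta$ includes the expectation over it.

The lasso with dictionary $\Phi$ and weights $\nu_j\ge0$ corresponds to
$$R(f)=\min\Big\{\sum_j\nu_j|t_j|:\ \Phi t=f\Big\}. \tag{2.2}$$
This penalty is convex and even, whatever the number of atoms. We also use least squares over an enlarged class,
$$\hat f_t=\arg\min\{\|y-Qf\|:\ f\in t\mathcal F\},\qquad t\ge1 . \tag{2.3}$$
This is (2.1) with $R=0$ on $t\mathcal F$ and $R=\infty$ elsewhere.

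Our last theorem concerns a wider family. Let
$$\ell(v)=\min_u\tfrac12\|y-Q(u,v)\|^2 .$$
A *profile method* computes $\hat v$ from $n$, the function $\ell(\cdot)$ and independent randomization. It then fits $\hat u$ by least squares given $\hat v$. This covers minimization of $\ell(v)+R(v)$ for any $R$, convex or not. It also covers posterior means under a prior on $v$ and a flat prior on $u$. Tuning parameters may be selected by any rule based on $\ell$, such as the discrepancy principle or Mallows' $C_p$.

## 3 Solution of linear inverse problems using operator-independent penalties

We begin with the upper bound. It requires no relation between $K$ and $Q$.

**Theorem 1.** *For every $K$, every $Q$ with values in $\mathbb R^n$ and every $t\ge1$,*
$$\Delta(\hat f_t,Q)\le\big(3t+3+\sqrt{n/t}\,\big)\,\Delta^*(Q). \tag{3.1}$$
*In particular, $\Delta(\hat f_t,Q)\le7n^{1/3}\Delta^*(Q)$ for $t=n^{1/3}$.*

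The natural choice $t=1$ gives a factor of order $\sqrt n$ in (3.1). Enlarging the class reduces the bias but lets more noise through. The next theorem shows that no convex penalty achieves a better balance in general.

**Theorem 2.** *Let $n\ge2$ and $K=B_1^{n-1}$. Let $R$ be a convex penalty on $\mathbb R^n$ that is either nonrandom, or random and even. Then there is an $n\times n$ matrix $Q$ such that*
$$\Delta(\hat f_R,Q)\ge c\,n^{1/3}\Delta^*(Q).$$

**Corollary 1.** *Let $Q$ range over operators with $n\ge2$ observations and $R$ over nonrandom convex penalties. Then*
$$c\,n^{1/3}\ \le\ \sup_K\ \inf_R\ \sup_Q\ \frac{\Delta(\hat f_R,Q)}{\Delta^*(Q)}\ \le\ 7n^{1/3}.$$

In practice a penalty has parameters, which are tuned after $Q$ and $y$ become available. In sufficiently high dimension, even oracle tuning over a very large grid does not help.

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $K=B_1^p$ with $p=\lceil\exp(6(n-1)^{2/3})\rceil$. Let $R_1,\dots,R_M$, where $M\le\exp(n^{1/3})$, be convex penalties, possibly random, that depend on $v$ only. Then there are an operator $Q$ with $n$ observations and a signal $f\in\mathcal F$ such that*
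$$\Delta^*(Q)\le14,\qquad \mathbb P\Big(\min_{i\le M}\|\hat f_{R_i}-f\|\ge n^{1/3}/2\Big)\ge0.99 .$$

When a function is observed in white noise, the number of observations is not a natural parameter. One would rather know that a method is accurate whenever the problem permits accuracy. We therefore define
$$\Psi_K(\varepsilon)=\inf_{\hat f}\ \sup\{\Delta(\hat f,Q):\ \Delta^*(Q)\le\varepsilon\},\qquad\varepsilon>0 .$$
The infimum is over profile methods, which may depend on $K$ and $\varepsilon$. The supremum is over all $n$ and $Q$.

An *ellipsoid* is a set $\mathcal E=\{\sum_kb_kz_ke_k:\ \sum_kz_k^2\le1\}$, where the $e_k$ are orthonormal and the semi-axes $b_k>0$ decrease to zero. It is *Hilbert–Schmidt* if $\sum_k b_k^2<\infty$. We call $K$ *equivalent* to $\mathcal E$ if $\mathcal E\subset K\subset\kappa\mathcal E$ for some finite $\kappa$.

**Theorem 4.** *Let $K$ span an infinite-dimensional space, and let $\varepsilon>0$.*

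*(a) $\Psi_K(\varepsilon)$ is finite if and only if $K$ is equivalent to a Hilbert–Schmidt ellipsoid.*

*(b) If $K$ is an ellipsoid and $W^2(\varepsilon)=\varepsilon^2+\sum_k\min(b_k^2,\varepsilon^2)$, then*
$$c\,\varepsilon W(\varepsilon)\le\Psi_K^2(\varepsilon)\le C\,\varepsilon W(\varepsilon). \tag{3.2}$$
*When $W(\varepsilon)<\infty$, the upper bound is attained by the Tikhonov penalty $\frac\lambda2\sum_kz_k^2$ with $\lambda=W(\varepsilon)/\varepsilon$.*

## 4 Examples

**Overcomplete and random dictionaries.** Let $K=\{\Phi\theta:\|\theta\|_1\le1\}$ for an arbitrary finite dictionary $\Phi$. Then (2.3) is the constrained lasso with radius $t$. With $t=n^{1/3}$, it is within a factor $7n^{1/3}$ of the minimax error, without any compatibility condition.

Theorem 2 applies to every penalty (2.2) drawn independently of $Q$, with atoms of any number and any distribution. Thus randomizing the dictionary does not improve the worst-case order, even when the class is generated by an orthonormal basis.

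**Sobolev classes.** Let $b_k\asymp k^{-r}$, where $r$ is the smoothness divided by the dimension. If $r>1/2$, then (3.2) gives
$$\Psi_K(\varepsilon)\asymp\varepsilon^{1-1/(4r)},\qquad\varepsilon\to0 .$$
This is the exact guarantee for Tikhonov regularization without a link condition, and no profile method has a better one. If $r\le1/2$, then $\Psi_K(\varepsilon)=\infty$.

**Bounded variation and Besov classes.** Consider the space of functions of bounded variation on $[0,1]$, or a Besov space $B^s_{p,q}$ with $(p,q)\neq(2,2)$ that embeds compactly in $L^2$. None of these is isomorphic to a Hilbert space. Hence $\Psi_K(\varepsilon)=\infty$ for the corresponding classes, however large the smoothness. For every profile method there are operators with arbitrarily small minimax error on which the method has arbitrarily large error.

## 5 Discussion

Separating the signal model from the operator has a polynomial worst-case cost. For convex penalties its order is $n^{1/3}$, and randomly drawn dictionaries do not reduce it. A penalized estimator that is nearly minimax for all operators must therefore use $Q$ somewhere other than in the ordinary residual sum of squares.

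The estimator of [7, 16] does so, through its weights $\nu_j=\|(Q^T)^{-1}\varphi_j\|$ for the atoms $\varphi_j$ and through its data-fit term. Our lower bounds do not apply to it. They show that some such dependence on the operator is necessary.

The lower bounds use specially constructed operators and do not contradict optimality under link conditions. Theorem 2 concerns a single penalty. Theorem 3 permits tuning, but only over a finite family and in exponentially high dimension. Theorems 3 and 4 leave the intercept unpenalized. We do not know the exact cost for tuned penalties in polynomial dimension, or whether nonconvex penalties can improve the exponent $1/3$.

## 6 Proofs

### Proof of Theorem 1

Fix $\rho>\Delta^*(Q)$ and an estimator $g$ with $\Delta(g,Q)\le\rho$. By Jensen's inequality we may take $g$ nonrandomized. The map $\mu(q)=\mathbb E\,g(q+\eta)$ is smooth, and $\partial_i\mu(Qf)=\mathbb E[\eta_i(g(Qf+\eta)-f)]$. The inequalities of Jensen and Bessel give
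$$\|\mu(Qf)-f\|\le\rho,\qquad\|D\mu(Qf)\|_{HS}\le\rho,\qquad f\in\mathcal F. \tag{6.1}$$
Integrating along the segment from $0$ to $h\in\mathcal F$, we get $\|h\|\le\rho(2+\|Qh\|)$. By scaling,
$$\|h\|\le\rho\,(2s+\|Qh\|),\qquad h\in s\mathcal F,\ s>0. \tag{6.2}$$
The set $\mathcal C=Q\mathcal F$ is closed, convex and symmetric. Let $P$ be the metric projection onto $t\mathcal C$, so that $Q\hat f_t=P(y)$.

*Variance.* Put $\tilde f(y)=t\mu(P(y)/t)$. By (6.1), $\|\tilde f-\hat f_t\|\le t\rho$. Since $P$ is 1-Lipschitz, also $\|D\tilde f\|_{HS}\le\rho$ almost everywhere. The Gaussian Poincaré inequality gives $\mathbb E\|\tilde f-\mathbb E\tilde f\|^2\le\rho^2$. Therefore
$$\big(\mathbb E\|\hat f_t-\mathbb E\hat f_t\|^2\big)^{1/2}\le(t+1)\rho. \tag{6.3}$$

*Bias.* Let $G(q)=\frac12\mathbb E\,\mathrm{dist}^2(q+\eta,t\mathcal C)$. This function is convex and even, so it is minimal at $0$. Its gradient $q-\mathbb EP(q+\eta)$ is 1-Lipschitz. Hence
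$$\|\nabla G(q)\|^2\le2(G(q)-G(0)).$$
Let $q\in\mathcal C$ and $z=P(\eta)$. Then $q+(1-1/t)z\in t\mathcal C$, and so
$$\mathrm{dist}^2(q+\eta,t\mathcal C)\le\|\eta-z+z/t\|^2\le\|\eta-z\|^2+\frac{2\langle\eta-z,z\rangle+\|z\|^2}{t}.$$
The last numerator equals $\|\eta\|^2-\|\eta-z\|^2\le\|\eta\|^2$. Taking expectations gives $\|\nabla G(q)\|^2\le n/t$.

The bias $h=\mathbb E\hat f_t-f$ lies in $(t+1)\mathcal F$ and satisfies $Qh=-\nabla G(Qf)$. By (6.2), $\|h\|\le\rho(2t+2+\sqrt{n/t})$. Add (6.3) and let $\rho\downarrow\Delta^*(Q)$. ∎

The next two proofs use a standard form of the Dvoretzky–Milman argument.

**Lemma 1.** *Let $\mathcal T\subset LB_2^p$ be compact and convex with width $w$. Let $X$ be a $k\times p$ matrix with independent standard normal entries. If $w^2\ge200kL^2$, then $X\mathcal T\supset(w/3)B_2^k$ with probability at least $1-2\exp(-w^2/(64L^2))$.*

*Proof.* Let $h$ be the support function of $X\mathcal T$. Take a $1/4$-net of the unit sphere with at most $9^k$ points. By Gaussian concentration, $|h-w|\le w/4$ on the net, except with probability
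$$2\cdot9^ke^{-w^2/(32L^2)}\le2e^{-w^2/(64L^2)}.$$
On this event, sublinearity gives $\max h\le5w/4+\frac14\max h$ on the sphere, so $\max h\le5w/3$. It then gives $\min h\ge3w/4-5w/12=w/3$. ∎

### Proof of Theorem 2

Put $N=n-1$, and let $\Pi\ge1$ be the supremum of $\Delta(\hat f_R,Q)/\Delta^*(Q)$ over $n\times n$ matrices. We may assume that $N$ is large and $\Pi\le N^{1/3}$. Matrices with fewer rows are completed by zero rows.

*Step 1. The penalty does not depend on $u$.* A convex penalty on $\mathbb R^n$ is the supremum of its tangent affine functions. It suffices to show that, almost surely, all its subgradients have zero first coordinate.

Suppose not. After possibly reversing the sign of $u$, there are $\beta_0>0$ and an event $A$ of positive probability on which $R$ has a subgradient $(\beta,d)$ with $\beta\ge\beta_0$ at some point $(u_1,v_1)$. We may assume that $d$, $u_1$ and $v_1$ are bounded on $A$.

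Take $Qf=\kappa u$ with $\kappa>0$, so that $\Delta^*(Q)\le1+1/\kappa$. Since $(\kappa(y_1-\kappa\hat u),0)\in\partial R(\hat f_R)$, monotonicity of the subdifferential gives, on $A$,
$$\big(\kappa(y_1-\kappa\hat u)-\beta\big)(\hat u-u_1)\ge\langle d,\hat v-v_1\rangle .$$
Let the signal be $(u,0)$ with $u\to\infty$. Both $\hat u-u$ and $\hat v$ remain bounded in probability. Therefore, on a subset of $A$ whose probability tends to $\mathbb P(A)$,
$$\kappa^2(u-\hat u)+\kappa\eta_1\ge\beta_0/2 .$$
Taking $L^2$ norms yields $\Pi(\kappa^2+\kappa)+\kappa\ge\beta_0\sqrt{\mathbb P(A)}/2$. This is false for small $\kappa$.

*Step 2. The penalty must let noise through.* Fix $\delta=10^{-6}$ and $m=\lceil(100\Pi/\delta^2)^2\rceil$. Then $m\le N$ for large $N$. Use the variable $z=2mv$ and regard $R$ as a function of $z$. Put
$$G(x)=\min_z\{\tfrac12\|x-z\|^2+R(z)\},\qquad r(x)=\nabla G(x)=x-\hat z(x),$$
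where $\hat z(x)$ is the minimizer. Let $\bar G(z)=\mathbb E[G(z+\eta)-G(\eta)]$, the expectation including $R$.

For a unit vector $b$, consider $Qf=(u+\langle b,z\rangle,\ z)$, with observations $(y_0,y')$. The estimator $(y_0-\langle b,y'\rangle,0)$ shows that $\Delta^*(Q)\le2$. The estimator $\hat f_R$ has $\hat u=y_0-\langle b,\hat z(y')\rangle$. Its risk is finite, so $\bar G$ is well defined, and the bias of $\hat u$ is $\langle b,\nabla\bar G(z)\rangle$. Since $b$ is arbitrary,
$$\|\nabla\bar G(z)\|\le2\Pi,\qquad z\in2mB_1^N. \tag{6.4}$$

Let $z$ have independent standard normal entries on a uniformly chosen set of $m$ coordinates, and zeros elsewhere. Every $m$-sparse vector of norm at most $2\sqrt m$ lies in $2mB_1^N$, and $\nabla\bar G$ is 1-Lipschitz. Integration along the ray through $z$ gives
$$\mathbb E\bar G(z)\le2\Pi\,\mathbb E\|z\|+\tfrac12\mathbb E(\|z\|-2\sqrt m)_+^2\le2\Pi\sqrt m+\tfrac12 .$$
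On the other hand, $z+\eta$ has the distribution of $(S_j\eta_j)_j$, where $S_j=\sqrt2$ on the chosen set and $S_j=1$ elsewhere. The tangent inequality for $G$ at $\eta$ gives
$$\mathbb E\bar G(z)\ge(\sqrt2-1)\frac mN\,\mathbb E\langle r(\eta),\eta\rangle .$$
Thus $\mathbb E\langle r(\eta),\eta\rangle\le7\Pi N/\sqrt m$.

The map $r$ satisfies $\|r(x)-r(x')\|^2\le\langle r(x)-r(x'),x-x'\rangle$. Apply this to two independent copies of $\eta$, with $R$ fixed. We obtain
$$\mathbb E\|r(\eta)\|^2\le\mathbb E\langle r(\eta),\eta\rangle+\mathbb E\big\|\mathbb E[r(\eta)\mid R]\big\|^2 .$$
The last term vanishes if $R$ is even. If $R$ is nonrandom, it is at most $4\Pi^2$ by (6.4). Hence $\mathbb E\|r(\eta)\|^2\le\delta^2N/8$ for large $N$.

With probability at least $1/2$, the penalty therefore satisfies $\mathbb E[\|r(\eta)\|^2\mid R]\le\delta^2N/4$. Fix such an $R$ and define
$$R_0=\min_{\|z\|\le2\sqrt N}R(z),\qquad\mathcal T=\{z:\ \|z\|\le2\sqrt N,\ R(z)\le R_0+4\delta N\}.$$
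With probability greater than $1/2$, both $\|r(\eta)\|\le\delta\sqrt N$ and $0.9\sqrt N\le\|\eta\|\le1.1\sqrt N$. On this event $\langle\eta,\hat z(\eta)\rangle\ge N/2$. Also $\hat z(\eta)\in\mathcal T$, because $r(\eta)\in\partial R(\hat z(\eta))$.

So $\max_{z\in\mathcal T}\langle\eta,z\rangle$ has median at least $N/2$. Its standard deviation is at most $2\sqrt N$, and consequently
$$w(\mathcal T)\ge N/3. \tag{6.5}$$

*Step 3. This noise is harmful for another operator.* Let $k=\lfloor N/15000\rfloor$, and let $X_1,X_2$ be independent $k\times N$ standard normal matrices. For $\tau\ge1$, put
$$Q_\tau f=(\tau u,\ \tau X_1z,\ N^{-1/2}X_2z).$$
By the theorem of Kashin and Garnaev–Gluskin [6, 12], with probability tending to one, $\|h\|\le C\|h\|_1/\sqrt N$ for all $h\in\ker X_1$. For such $X_1$, least squares over $\mathcal F$ based on the first two blocks shows that
$$\limsup_{\tau\to\infty}\Delta^*(Q_\tau)\le C/\sqrt N. \tag{6.6}$$

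Let the signal be zero, and denote the noise in the last two blocks by $\eta',\eta''$. With probability tending to one,
$$\|(\eta',\eta'')\|\le2\sqrt k,\qquad\|\eta''\|\ge3\sqrt k/4,\qquad\|X_2\|\le2\sqrt N .$$
Moreover, by (6.5) and Lemma 1, the image of $\mathcal T$ under $(X_1,X_2)$ contains $(N/9)B_2^{2k}$ with probability tending to one.

This ball contains $(\eta'/\tau,\sqrt N\eta'')$ for every $\tau\ge1$. Thus some point of $\mathcal T$ fits the data exactly, and the minimum in (2.1) is at most $R_0+4\delta N$. At every point with $\|z\|\le\sqrt k/8$, the criterion is at least $R_0+k/8$, which is larger. Hence
$$\|\hat v\|\ge\sqrt k/(16m).$$

We can therefore fix $X_1,X_2$ so that (6.6) holds and the last inequality holds, for all $\tau\geq1$, with conditional probability at least $1/4$. Letting $\tau\to\infty$ gives $\Pi\ge cN/m$. Since $m\le C\Pi^2$, we conclude that $\Pi^3\ge cN$. ∎

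### Proof of Theorem 3

Put $N=n-1$, $L=N^{1/3}$, $\gamma=L^{-1/2}$ and $T=13\sqrt L$. Then $\gamma\sqrt N=L$ and $p=\lceil e^{6L^2}\rceil$. Throughout, $N$ is large.

Let $X$ have independent standard normal columns $x_1,\dots,x_p\in\mathbb R^N$, and let $J$ be an independent uniform index. Define
$$s_j=\langle x_j,x_J\rangle/\sqrt N,\qquad a_j=\gamma s_j\,\mathbf 1(T<|s_j|\le2\sqrt N),$$
so that $|a_j|\le2L$. Take
$$Q(u,v)=(u+\langle a,v\rangle,\ \gamma Xv),\qquad f=(0,e_J).$$
The observations are $y_0=a_J+\eta_0$ and $y'=\gamma x_J+\eta'$. For each penalty, $\hat v$ is a function of $(X,y')$, and
$$\hat u=a_J+\eta_0-\langle a,\hat v\rangle. \tag{6.7}$$

Let $\Omega$ be the event that $\|y'\|\le2\sqrt N$ and, for all $i$,
$$0.9N\le\|x_i\|^2\le1.1N,\qquad|\langle x_i,y'\rangle|\le10L\sqrt N .$$
Gaussian and chi-squared tail bounds give $\mathbb P(\Omega^c)\le e^{-L^2}$.

*Step 1. The minimax error is bounded.* If the column norms satisfy the above bounds, then $a_J\ge0.9L$ and $|a_j-\gamma s_j|\le13$ for all $j$. Estimate $v$ by $0$ and $u$ by $y_0-\langle x_J,y'\rangle/\sqrt N$. For every signal in $\mathcal F$, the mean squared error is at most $1+13^2+2.1$. Hence $\Delta^*(Q)\le14$.

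*Step 2. The pair $(X,y')$ does not reveal the support of $a$.* We claim that every index $I$ selected from $(X,y')$ and independent randomization satisfies
$$\mathbb P(|s_I|>T)\le e^{-3L}. \tag{6.8}$$
Let $\mathbb P_0$ be the product of the marginal laws of $X$ and $y'$. Let $\Lambda_j$ be the ratio of the densities of $N(\gamma x_j,I_N)$ and $N(0,(1+\gamma^2)I_N)$ at $y'$. On $\{J=j\}$, the joint law has density $\Lambda_j/p$ with respect to $\mathbb P_0$. A Gaussian integral gives $\mathbb E\Lambda_J=(1+\gamma^2)^N\le e^{L^2}$.

By Markov's inequality, the left side of (6.8) is therefore at most $2e^{-L^2}+\mathbb E_0[\mathbf 1_\Omega\max_iS_i]$, where
$$S_i=\frac1p\sum_j\Lambda_j\,\mathbf 1(\Lambda_j\le e^{2L^2})\,\mathbf 1(|\langle x_i,x_j\rangle|>T\sqrt N).$$
Under $\mathbb P_0$, given $(x_i,y')$, the terms with $j\ne i$ are independent and lie in $[0,e^{2L^2}]$. Their mean is at most the probability that $|\langle x_i,x\rangle|>T\sqrt N$ when
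$$x\sim N\big(\gamma y'/(1+\gamma^2),\ I_N/(1+\gamma^2)\big).$$
On $\Omega$, the variable $\langle x_i,x\rangle/\sqrt N$ has mean at most $10\sqrt L$ in absolute value and variance at most $1.1$. That probability is thus at most $2e^{-4L}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables yield
$$\mathbb E_0[\mathbf 1_\Omega\max_iS_i]\le2e^{-4L}+e^{2L^2}\Big(\frac1p+\sqrt{\frac{\log(p+1)}{2p}}\Big).$$
This proves (6.8).

*Step 3. The estimator lies in a fixed set of small width.* Condition on the penalties and consider one of them, $R$. Let $B=LB_2^p$. If $R$ is infinite on $B$, the error is at least $L-1$. Otherwise, put $\lambda_0=\min_BR$ and $\mathcal T_\lambda=\{v\in B:R(v)\le\lambda\}$.

Consider the nonempty sets $\mathcal T_{\lambda_0}\cap rB_2^p$ with $r\le L$, followed by the sets $\mathcal T_\lambda$ with $\lambda\ge\lambda_0$. They form an increasing family of compact convex sets that starts from a single point. In each part, the width is concave in the parameter, and it is right-continuous by compactness. So the width is continuous along the family.

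If the width reaches $N$, let $\mathcal T$ be a member of width $N$. By Lemma 1, on $\Omega$ and outside an event of probability $2e^{-L^4/64}$, there is $v^\circ\in\mathcal T$ with $\gamma Xv^\circ=y'$. Then $R(\hat v)\le R(v^\circ)$. If $\hat v\in B$ and $R(v^\circ)=\lambda_0$, then $v^\circ$ is also a minimizer, so $\|\hat v\|\le\|v^\circ\|$. For both parts of the family we obtain
$$\hat v\in\mathcal T\quad\text{or}\quad\|\hat v\|>L. \tag{6.9}$$
If the width never reaches $N$, let $\mathcal T$ be the closure of the union of the family. Then (6.9) is automatic. In all cases, $\mathcal T$ depends on $R$ only and $w(\mathcal T)\le N$.

*Step 4. Decomposition of this set.* We use a theorem of Talagrand [19]. A subset of $LB_2^p$ of width $w$ lies in the closed convex hull of $0$ and vectors $t_l$, $l\ge1$, with
$$\|t_l\|\le C(w+L)/\sqrt{h_l},\qquad h_l=\log(l+1).$$
Write $t_l=t_l'+t_l''$, where $t_l''$ retains the coordinates exceeding $1/(N^2h_l)$ in absolute value. Then $\|t_l''\|_1\le N^2h_l\|t_l\|^2\le A$, with $A=CN^4$. Hence $\mathcal T\subset\mathcal T'+AB_1^p$, where $\mathcal T'$ is the closed convex hull of $0$ and the $t_l'$.

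Condition on $J$ and on $x_J$ with $\|x_J\|^2\le1.1N$. The variables $a_j$, $j\ne J$, are independent and symmetric, and each is nonzero with probability at most $e^{-L}$. Thus $\sum_{j\ne J}a_jt'_{lj}$ has variance at most $CL^2N^2e^{-L}/h_l$, and its terms are bounded by $2L/(N^2h_l)$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\ne J}a_jt'_{lj}\Big|>1\Big)\le2(l+1)^{-N}.$$
The term with $j=J$ is at most $1$ in absolute value. Summing over $l$, we find that $|\langle a,\cdot\rangle|\le2$ on $\mathcal T'$, except with probability $4\cdot2^{-N}$.

If $\hat v\in\mathcal T$, let $z$ be the element of least norm in $(\hat v-\mathcal T')\cap AB_1^p$. Otherwise let $z=0$. This vector is a function of $(X,y')$. Apply (6.8) to an index that equals $j$ with conditional probability at least $|z_j|/A$. We get $\mathbb E|\langle a,z\rangle|\le2LAe^{-3L}$, and Markov's inequality bounds the probability that $|\langle a,z\rangle|>1$.

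*Step 5. Conclusion.* For each penalty, on $\Omega$ and outside an event of probability $e^{-2L}$, either $\|\hat v\|>L$ or $|\langle a,\hat v\rangle|\le3$. By (6.7), the error is then at least
$$\min(L-1,\ 0.9L-|\eta_0|-3).$$
Since $M\le e^{L+1}$, all $M$ errors exceed $n^{1/3}/2$ with probability tending to one. By averaging, we can fix $(X,J)$ so that Step 1 applies and the conditional probability is at least $0.99$. ∎

For Theorem 4, we first show that a good profile method must estimate many linear functionals simultaneously.

**Lemma 2.** *Suppose that a profile method satisfies $\Delta(\hat f,Q)\le\Psi$ whenever $\Delta^*(Q)\le\varepsilon$, and put $D=8\Psi/\varepsilon$. Let $F$ be a finite-dimensional subspace of the span of $K$ such that $\|v\|\le\varepsilon/8$ on $K_F=K\cap F$. Let $A:F\to\mathbb R^N$ be linear.*

*Then $D\ge1$, and there is an $F$-valued estimator $\tilde v$ based on $Av+\eta$ such that, for all $v\in K_F$,*
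$$\mathbb E\|\tilde v-v\|^2\le\Psi^2,\qquad\mathbb E\langle a,\tilde v-v\rangle^2\le D^2 .$$
*The second inequality holds for every $a\in F$ of either of the following types:*

1. *$a=A^*b$ with $\|b\|\le1$;*
2. *$|\langle a,v\rangle|\le1$ for all $v\in K_F$.*

*Proof.* Fix $\delta>0$. By compactness, there are $\delta'>0$ and a finite-rank orthogonal projection $P_1$, vanishing on $F$, with the following property: if $h\in2K$ and $\|P_1h\|\le\delta'$, then $\mathrm{dist}(h,2K_F)\le\delta/2$.

Let $\bar v$ be least squares over $K$ based on noisy observations of $\tau P_1v$. For large $\tau$,
$$\mathbb E\,\mathrm{dist}^2(v-\bar v,2K_F)\le\delta^2,\qquad v\in K .$$
With $P_F$ the orthogonal projection onto $F$, put
$$Q_af=\big(8u/\varepsilon+\langle a,v\rangle,\ AP_Fv,\ \tau P_1v\big).$$

For $a$ of the first type, the second block gives an unbiased estimator of $\langle a,v\rangle$ with variance at most $1$. The vectors of the second type form a bounded set. So, for small $\delta$, the estimator $\langle a,\bar v\rangle$ has root mean squared error at most $3$ for all of them. In both cases $u$ can be estimated with error at most $\varepsilon/2$. Also $\bar v$ has error at most $\varepsilon/4+\delta\le\varepsilon/2$. Hence $\Delta^*(Q_a)\le\varepsilon$.

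The profile $\ell$ depends on the last two blocks only, so $\hat v$ is the same for all $a$. Moreover,
$$\hat u-u=\frac\varepsilon8\big(\eta_0-\langle a,\hat v-v\rangle\big),$$
where $\eta_0$ is independent of $\hat v$. Thus $1+\mathbb E\langle a,\hat v-v\rangle^2\le D^2$.

For $v\in F$, the third block is pure noise. Let $\tilde v$ be the average of $P_F\hat v$ over this noise and over the randomization of the method. Jensen's inequality completes the proof. ∎

### Proof of Theorem 4

*Upper bound in (b).* Assume $W(\varepsilon)<\infty$. On $\mathbb R\times\mathrm{span}\,K$, consider the Hilbert norm given by
$$S(f)=\|Qf\|^2+\lambda\|z\|^2,$$
where $z$ is the coefficient sequence of $v$. The embedding of this space into $\mathbb R\times\mathcal H_0$ is compact. Let $\mu_1\ge\mu_2\ge\dots$ be its squared singular values, with $S$-orthonormal singular vectors $f_1,f_2,\dots$

By the normal equations, the bias $h$ of the Tikhonov estimator satisfies $S(h)\le\lambda$. The random part has covariance at most the identity with respect to $S$. Hence
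$$\Delta^2(\hat f,Q)\le\lambda\mu_1+\sum_k\mu_k. \tag{6.10}$$
The min–max principle gives $\mu_{k+1}\le b_k^2/\lambda$.

With $r^2=\min(1,\lambda/k)$, all signals $r\sum_{i\le k}\pm f_i$ belong to $\mathcal F$. The $f_i$ are orthogonal in $\mathbb R\times\mathcal H_0$, and changing one sign moves $Qf$ by at most $2$. Assouad's lemma gives $\Delta^*(Q)^2\ge ckr^2\mu_k$. So, if $\Delta^*(Q)\le\varepsilon$,
$$\mu_k\le C\varepsilon^2/\min(k,\lambda).$$
For $\lambda\ge1$, the right side of (6.10) is therefore at most $C(\lambda\varepsilon^2+W^2(\varepsilon)/\lambda)$. Take $\lambda=W(\varepsilon)/\varepsilon$.

*Lower bound in (b).* Consider a method as in Lemma 2. Fix $N$ and put $c_k=\min(b_k,\varepsilon/8)$ for $k\le N$.

The ellipsoid has an $N$-dimensional section $K_F$ with semi-axes $c_k$. To construct it, pair each axis $k\le N$ longer than $\varepsilon/8$ with its own axis of index greater than $N$ and length less than $\varepsilon/8$. In the plane of the pair, choose a direction in which the radius equals $\varepsilon/8$.

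Use coordinates $z_k=v_k/c_k$ on $F$, so that $K_F=B_2^N$, and take $Av=2Dz$. Put $V^2=\sum_kc_k^2$ and $\zeta_k=c_k/V$. Let $z_k=\pm\zeta_k$ with independent uniform signs, so that $\|z\|=1$. Lemma 2 with $b=z$, applied to each choice of signs, gives $\mathbb E\langle z,\tilde z\rangle\ge1/2$.

The posterior mean of $z_k$ is $m_k=\zeta_k\tanh(2D\zeta_ky_k)$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbb Em_k^2=\mathbb E[z_km_k]\le4D^2\zeta_k^4 .$$
The Cauchy–Schwarz inequality now yields
$$\frac12\le\mathbb E\sum_km_k\tilde z_k\le\Big(\sum_k\frac{\mathbb Em_k^2}{c_k^2}\Big)^{1/2}\big(\mathbb E\|\tilde v\|^2\big)^{1/2}\le\frac{2D}V\Big(\Psi+\frac\varepsilon8\Big).$$
Since $\Psi\ge\varepsilon/8$, we get $\varepsilon V\le64\Psi^2$. Let $N\to\infty$ and use $\Psi\ge\varepsilon/8$ once more. This gives $\Psi^2\ge c\varepsilon W(\varepsilon)$, including the case $W(\varepsilon)=\infty$.

*Part (a).* Suppose that $\Psi_K(\varepsilon)<\infty$, and take a method as in Lemma 2. Let $E$ be the Banach space with unit ball $K$. Let $E_1\subset E$ consist of the vectors orthogonal to a finite $\varepsilon/8$-net of $K$. It has finite codimension, and $\|v\|\le\varepsilon/8$ on $K\cap E_1$.

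Let $F\subset E_1$ be finite-dimensional, and let $d$ be its Banach–Mazur distance to a Euclidean space. Choose a Euclidean norm $|\cdot|$ on $F$ whose unit ball $B$ satisfies $K_F\subset B\subset dK_F$. Apply Lemma 2 to a map $A$ with $\|Av\|=4D|v|$. Functionals of the first type give
$$|\mathbb E_v\tilde v-v|\le1/4,\qquad v\in K_F .$$

Let $\mathcal E_1=\{\mathbb E_0[\xi\tilde v]:\ \mathbb E_0\xi^2\le1\}$, where $\mathbb E_0$ refers to $v=0$ and $\xi$ ranges over real functions of the observation. This is a centered, possibly degenerate, ellipsoid in $F$. Functionals of the second type and the Cauchy–Schwarz inequality give $\mathcal E_1\subset DK_F$.

For $v\in K_F$, the likelihood ratio of $v$ to $0$ has $L^2$ norm $\exp(\|Av\|^2/2)\le e^{8D^2}$. Hence $\mathbb E_v\tilde v\in e^{8D^2}\mathcal E_1$. It follows that
$$K_F\subset e^{8D^2}\mathcal E_1+\tfrac14B\subset\big(De^{8D^2}+d/4\big)K_F .$$
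The sum of two centered ellipsoids lies between an ellipsoid and its multiple by $\sqrt2$. Thus $d\le\sqrt2\,(De^{8D^2}+d/4)$, and so $d\le3De^{8D^2}$ for every $F$.

By Joichi's theorem [8], a normed space whose finite-dimensional subspaces are uniformly isomorphic to Euclidean spaces is isomorphic to an inner product space. This applies to $E_1$, and hence to $E$. Since $E$ embeds compactly in $\mathcal H_0$, there is an ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\kappa\mathcal E$.

Finally, enlarging a class $\kappa$ times increases $\Delta^*(Q)$ at most $\kappa$ times. Indeed, if $\eta'$ is an independent standard normal vector, then $y/\kappa+\sqrt{1-\kappa^{-2}}\,\eta'$ is an observation of $f/\kappa$. Consequently, whenever $\mathcal E\subset K\subset\kappa\mathcal E$,
$$\Psi_{\mathcal E}(\varepsilon/\kappa)\le\Psi_K(\varepsilon)\le\Psi_{\kappa\mathcal E}(\kappa\varepsilon).$$
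By part (b), each outer quantity is finite exactly when $\mathcal E$ is Hilbert–Schmidt. This proves both directions of (a). ∎
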